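# Steering by shuffling: the order of correctly labeled examples can make SGD output any small two-layer network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noiseless linear regression with isotropic inputs, no ordering of the training examples can make small-step SGD increase the test error. For neural networks, experiments show that the ordering alone can damage a model or plant a backdoor, but there has been no end-to-end theory of what it can achieve.

We consider two-layer ReLU networks with standard initialization, with both layers trained by one pass of constant-step SGD on the square loss. Inputs are i.i.d. Gaussian, and labels are the exact values of an arbitrary bounded smooth function. We prove that for any two-layer network $g$ of polynomial size, some ordering of the sample makes SGD output $g$ up to error $\varepsilon$. The function $g$ may be unrelated to the labels, and every example is used exactly once. The width, the sample size, the inverse step size and the time to compute the ordering are all polynomial. The proof has two main tools. Almost-fitted examples let us move one neuron at a time, and all other examples can be presented at the moment when their residual crosses zero.

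## 1 Introduction

The effect of data order on SGD is well understood in two situations. When an epoch moves the parameters only slightly, the order enters as a higher-order correction, and it affects the rate of convergence [SS20, MKR20, LGD22]. When the model is linear and fits the labels exactly, every small step moves the parameters closer to the solution, whichever example is used. Neither argument applies to a nonlinear network trained for one long epoch.

In that case the order matters in practice. Curricula are designed to exploit it [BLCW09]. Shumailov et al. [SSK+21] showed that an attacker who controls only the batching of clean data can slow training, change chosen predictions and insert backdoors. Their evidence for implanting a chosen behavior is experimental, and it leaves a basic question open:

> *If every example is correctly labeled and is used exactly once, which functions can the ordering make a neural network learn?*

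Both conditions make the question harder. If labels are noisy, one can imitate other labels by picking examples with suitable noise. If examples may be discarded, one can keep the few that push in a useful direction. Under both conditions, each step reduces the error on a correct example, and the whole sample has to pass through the network.

We answer the question for two-layer ReLU networks with Gaussian inputs. As an illustration, take unit vectors $u,u'\in\mathbb R^d$, label the data by $f_*(x)=\cos(d\langle u,x\rangle)$, and consider
$$g_1=f_*,\qquad g_2=-f_*,\qquad g_3(x)=\cos(d\langle u',x\rangle).$$
The first is a standard hard target for gradient methods [Sha18]. The second contradicts the labels. The third depends on a direction about which the labels say nothing. We show that all three are **reachable by reordering** a sample of polynomial size.

### 1.1 Summary of main results

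**(1) Every small network is reachable.** For any bounded smooth labeling function and any two-layer network $g$ of polynomial size, an efficiently computable ordering makes one pass of SGD output approximately $g$ (Theorem 2).

**(2) Curricula and attacks.** Every such labeling function that a small two-layer network approximates can be learned under a suitable ordering of an ordinary i.i.d. sample. Other orderings produce its negative, or the function plus a chosen backdoor (Corollary 3).

**(3) Separation with linear regression.** No ordering can increase the error of realizable linear regression on the same inputs (Proposition 4, a classical fact).

The ordering is computed with knowledge of the initial weights. The exponent in our polynomial bounds is very large, and we have not tried to reduce it.

Section 2 gives the setting. Section 3 states the theorem and explains the proof, and Section 4 derives its consequences. Complete proofs are in the appendices.

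### 1.2 Further related literature

The closest work is [SSK+21], which selects natural batches whose gradients approximate adversarial ones. Recent experiments use ordering to exploit the ReLU nonlinearity [LQA+26]. Poisoning by gradient matching [GFH+21] modifies the inputs. The equivalence between poisoning and gradient attacks in [FGHV22] lets the attacker supply data, and for deep networks it covers only the last layer. We know of no earlier theorem showing that a permutation of clean data can lead a feature-learning network to a prescribed function.

Provable benefits of curricula are known for parities, using biased product distributions [CM23] or a mixture containing sparse inputs [ACL23]. These curricula are simple and do not depend on the hidden parity. Ours depends on the goal, but it applies to every small two-layer network and needs no special examples in the sample.

In iterative machine teaching [LDH+17], a teacher greedily picks the example that best reduces the distance to the desired weights. The guarantees there concern linear learners, and the pool need not be exhausted. We use a greedy rule of this kind to follow a moving point, as in the extremal aiming method of Krasovskii and Subbotin [KS88]. Isolating a ReLU neuron through the jump of a gradient is familiar from model extraction [MSDH19, RK20]. Our interpolation between Gaussian vectors is that of Maurey and Pisier [Pis86].

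## 2 Reachability by reordering

Let $\gamma=\mathsf N(0,I_d)$. We observe $n$ i.i.d. inputs $x\sim\gamma$ with labels $y=f_*(x)$. Write $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$, and let $|\cdot|$ be the Euclidean norm. The network is
$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle\tilde w_j,\tilde x\rangle),\qquad \tilde w_j=(w_j,b_j),\qquad \theta=(a_j,\tilde w_j)_{j\le m}.$$
Its residual is $r_\theta=f_*-f_\theta$. Presenting an example $x$ performs the update
$$\theta\leftarrow\theta+\eta\,r_\theta(x)\,\nabla_\theta f_\theta(x),\tag{SGD}$$
with the convention $\sigma'(0)=0$. Let $\theta^n$ denote the weights after each example has been presented once.

Our assumptions involve an integer $Q\ge\max(d,2)$ and a constant $C$.

- **A0.** *(Labels)* $f_*$ is $C^2$, with $|f_*|\le1$, $|\nabla f_*|\le Q$ and $\|\nabla^2f_*\|_{\rm op}\le Q$.
- **A1.** *(Initialization)* Independently, $a_j\sim\mathsf N(0,1/m)$ and $w_j\sim\mathsf N(0,I_d/d)$. The biases are $b_j=0$.
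- **A2.** *(Goal)* $g(x)=\sum_{k\le Q}c_k\,\sigma(\langle\tilde u_k,\tilde x\rangle)$, with $|\tilde u_k|=1$ and $\sum_k|c_k|\le Q$.
- **A3.** *(Sizes)* $m\ge Q^C$, $\;m^C\le n\eta\le\eta^{-1/5}$, and $n\le e^{d/C}$.

For example, if $Q$ is polynomial in $d$ and $d$ is large, A3 holds with $m=Q^C$, $\eta=m^{-5C}$ and $n=m^{6C}$.

**Definition 1.** The function $g$ is *$\varepsilon$-reachable by reordering* if there is a randomized algorithm with the following properties. It receives $g$, the step size, the initial weights and the labeled sample. It runs in time $\mathrm{poly}(n,m,d)$ in the real-number model. It outputs an ordering of the entire sample for which $\|f_{\theta^n}-g\|_{L^2(\gamma)}\le\varepsilon$ with probability at least $9/10$.

The probability is over the initialization, the sample and the algorithm.

## 3 Every small network is reachable

**Theorem 2.** *There is an absolute constant $C$ such that, under A0–A3, the function $g$ is $(1/Q)$-reachable by reordering.*

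No relation between $g$ and $f_*$ is assumed. The theorem applies even when all labels are zero.

**Proof ideas.** We first fix a path in parameter space that ends near $g$ and rotates one neuron at a time. We then order the examples so that SGD follows it.

*Moving one neuron.* Suppose the zero set of the residual crosses the hyperplane on which neuron $j$ switches on. Near the intersection there are examples with either sign of the residual, on either side of the hyperplane. Across the hyperplane, only the gradient of neuron $j$ jumps. Suitable examples therefore rotate that neuron, while their effects on all other parameters nearly cancel. We call these examples *levers*.

*Keeping levers available.* Since $|f_*|\le1$, the residual changes sign on any hyperplane where the network takes values above $2$ and below $-2$. The random initial network does this. We use it to build a narrow spike with both signs and negligible $L^2$ norm, which then takes over this role. The random output weights of some idle neurons make the sign changes nondegenerate.

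*Using all other examples.* An example with almost zero residual has almost no effect. We add loops to the path along which the residuals pass through zero, and present each unused example at its crossing. These loops need levers too, which threatens an infinite regress. We end it in two rounds. The first round uses only levers whose residual at the final network is tiny. The unused examples of that kind are then handled by much shorter loops. Those need so small a pool that its leftovers are harmless.

## 4 Consequences and separation with linear regression

**Corollary 3.** *Assume A0, A1 and A3. Suppose that $\|f_*-g_0\|_{L^2}\le1/Q$ for a network $g_0$ satisfying A2. Then $f_*$ and $-f_*$ are $(2/Q)$-reachable by reordering. So is $f_*+g_1$, whenever $g_0+g_1$ satisfies A2.*

*Proof.* Give the algorithm of Theorem 2 the goal $g_0$, $-g_0$ or $g_0+g_1$. ∎

Taking $g_1$ to be a steep ramp supported on a halfspace of small probability gives a backdoor. Piecewise linear interpolation approximates the cosines of Section 1 by networks of size $\mathrm{poly}(d/\varepsilon)$, so Theorem 2 covers those examples.

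The conclusion for $-f_*$ fails for linear regression, by the usual computation for the Kaczmarz method.

**Proposition 4.** *Let $f_\theta(x)=\langle\theta,x\rangle$ and $f_*(x)=\langle\theta_*,x\rangle$, and suppose $\eta|x|^2\le2$ on the sample. Under every ordering, $\|f_\theta-f_*\|_{L^2}$ is nonincreasing along (SGD).*

*Proof.* The squared error equals $|\theta-\theta_*|^2$. One step changes it by $-\eta(2-\eta|x|^2)\,r_\theta(x)^2$. ∎

## 5 Conclusion and future directions

In our setting, whoever chooses the order of the data can choose the trained function from among all small two-layer networks. Checking the examples, the labels, the initialization and the update rule does not prevent this. The shuffle has to be trusted as well.

We have not treated orderings chosen without knowledge of the initial weights, mini-batches, deeper networks or practical step sizes. The logistic loss may behave differently, because the label then fixes the sign of each update.

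## Appendix A. The reference path

Throughout the appendices, $K$ and $c$ are positive absolute constants that may change between occurrences and do not depend on $C$. By A3, taking $C$ large makes $d$ large and ensures
$$Q^K\le m,\qquad m^K\le n\eta,\qquad m^K\le1/\eta,\qquad n^K\le e^{cd}.$$
We use these inequalities without comment. A quantity is $o(1)$ if it tends to zero as $C\to\infty$. Set
$$\beta=6\sqrt{\log Q},\qquad M=Q^5,\qquad m_0=\lceil m^{3/4}\rceil,$$
$$p_c=m^{-3},\qquad h_c=p_c^{100},\qquad \varphi=h_c^{40},\qquad p_f=\varphi^3,\qquad h_f=p_f^{100}.$$
Note that $\beta\le\sqrt d/300$. The path has three phases. We write $(p,h)$ for the fine scales $(p_f,h_f)$ in Phases 1 and 2, and for the coarse scales $(p_c,h_c)$ in Phase 3.

### A.1 The list of units

A *unit* with normal $u\in\mathbb S^{d-1}$ and offset $b$ is a multiple of $\sigma(\langle u,x\rangle+b)/\sqrt{1+b^2}$. The multiple is its *coefficient*.

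We first remove large offsets from $g$. Delete the units with $b<-\beta$, and replace those with $b>\beta$ by their affine parts. Express all affine and constant terms through
$$t=\sigma(t)-\sigma(-t),\qquad 1=\sigma(t+1)-\sigma(-t-1)-\sigma(t)+\sigma(-t).$$
We have $\|\sigma(x_1-\beta)\|_{L^2}\le e^{-\beta^2/4}=Q^{-9}$. So the resulting network $g'$ satisfies $\|g-g'\|_{L^2}\le Q^{-8}$. It has at most $6Q$ units, offsets in $[-\beta,\beta]$, and total absolute coefficient at most $7Q$.

Choose a random orthonormal basis $e_1,\dots,e_d$, and use it for all coordinates. Let $E=\mathrm{span}(e_1,e_2)$. With probability $1-o(1)$, every normal $u$ of $g'$ has $|P_Eu|\le1/10$, where $P_E$ is the orthogonal projection.

Define the *spike* $\psi(x)=Q^3\big(T(x_1,x_2)-T(x_2,x_1)\big)$, where
$$T(s,t)=\sigma(|s|-Q^{10}|t|)=\tfrac12Q^{10}\big(|t-Q^{-10}s|+|t+Q^{-10}s|-2|t|\big).$$
It is a sum of twelve units with offset zero and normals in $E$. Its positive and negative coefficients have the same absolute total, at most $5Q^{13}$. Direct integration gives $\|\psi\|_{L^2}\le2Q^{-2}$. Also,
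$$\psi(x)\ge Q^3/2\quad\text{if }1\le|x_1|\le2\text{ and }|x_2|\le Q^{-10}/2,\tag{1}$$
and $\psi\le-Q^3/2$ when the two coordinates are exchanged.

The *list* consists of the following units, in this order:

1. the units of $\psi$;
2. the units of $g'$;
3. for each $i=3,\dots,d$, a run of $M$ copies of the pair $\sigma(x_i),\,-\sigma(x_i)$.

### A.2 The initial weights

Let $f_0$ be the initial network and let $\mu_j=a_j|w_j|$. Call $|\mu_j|$ the *mass* of neuron $j$. The last $m_0$ neurons are *idle*: the path never moves them.

**Lemma 5.** *With probability at least $0.96$, the following hold.*

1. *For all $j$, we have $\frac12\le|w_j|\le2$, $|a_j|\ge m^{-2}$ and $|\mu_j|\le m^{-1/3}$. Also $\sum_j|\mu_j|\le2\sqrt m$.*
2. *Among the first $m_0$ neurons, those of each sign have total mass at least $m^{1/5}$.*
3. *For all $k$ and $x$,*
$$\Big|\sum_{j\le k}\mu_j\Big|\le K,\qquad\Big|\sum_{j\le k}a_j\sigma(\langle w_j,x\rangle)\Big|\le K|x|.$$
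*For $k\le m_0$, and for the sums over all idle neurons, $K$ can be replaced by $m^{-1/9}$.*
4. *Every subspace $F\subset E^\perp$ of dimension $d-3$ contains sets $B^+$ and $B^-$ on which $f_0\ge3$ and $f_0\le-3$ respectively. Each is symmetric about the origin and has standard Gaussian measure at least $c$ in $F$.*

The proof is in Appendix D. We assume these properties from now on.

### A.3 Definition of the path

The path $\bar\theta(t)$ is a sequence of closed arcs, parametrized by angle. On each arc, a single vector $\tilde w_j$ undergoes a planar rotation. Thus $\bar\theta'=\Omega\bar\theta$, where $\Omega$ is skew-symmetric, has norm one and acts only on the block $\tilde w_j$. Write $f_t=f_{\bar\theta(t)}$ and $r_t=f_*-f_t$.

**Phase 1 (building the goal).** Process the non-idle neurons in order. Assign neuron $j$ to the first unit on the list that has the sign of $\mu_j$ and whose assigned mass is still less than its absolute coefficient. If there is none, *park* the neuron, by giving it normal $e_3$ and offset $-\beta$.

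Let $(u,b)$ be the normal and offset so obtained. Draw an independent standard Gaussian vector $G_j\in E^\perp$. Rotate $\tilde w_j$ along the shorter great circle to the direction of $(u+G_j/m,\,b)$. Denote the network at the end of Phase 1 by $f^\dagger$, and put $r^\dagger=f_*-f^\dagger$.

The neurons assigned to the $M$ positive copies of $\sigma(x_i)$ are the *$i$-rotors*. Their total mass lies in $[M,M+1]$.

**Phases 2 and 3 (loops).** Let $\alpha=1/4$ in Phase 2 and $\alpha=\varphi$ in Phase 3. For each ordered pair $i\ne l$ in $\{3,\dots,d\}$, consider the rotation that turns $e_i$ towards $e_l$. Moving the $i$-rotors one at a time:

1. bring all of them to angle $-\alpha$;
2. bring all of them from $-\alpha$ to $\alpha$ (we call this the *pass*);
3. return all of them to angle $0$.

During this loop,
$$|f_t(x)-f^\dagger(x)|\le(M+1)\,\alpha\,|(x_i,x_l)|.\tag{2}$$

By Lemma 5(2), the list is filled by the first $m_0$ neurons. So each phase has at most $m$ arcs, and the total angles of the three phases are at most $\pi m$, $m$ and $\varphi m$. The arcs do not depend on the idle neurons or on the sample.

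If $\theta$ is within distance $1$ of the path and $|x|\le5\sqrt d$, then Lemma 5(1) gives
$$|\theta|\le3\sqrt m,\qquad|r_\theta(x)|\le m,\qquad|\nabla_\theta f_\theta(x)|\le m,\qquad|\nabla_xr_\theta(x)|\le K\sqrt m.\tag{3}$$

With probability $1-o(1)$, the following also hold for every non-idle $j$, and we assume them. We have $|G_j|\le2\sqrt d$. The initial direction $w_j/|w_j|$ has projection at most $1/10$ on $E$, and on the normal assigned to $j$.

**Lemma 6.** *Consider Phase 1.*

- *(a) If the moving neuron is assigned to the spike, then $|f_t-f_0|\le m^{-1/10}|\tilde x|$ on $E^\perp$.*
- *(b) Otherwise, $|f_t-\psi|\le KQ|\tilde x|$ everywhere. The same holds for $f^\dagger$.*
- *(c) We have $\|f^\dagger-g\|_{L^2}\le3Q^{-2}$, and $|r^\dagger(x)|\le Q^4$ for $|x|\le2\sqrt d$.*

*Proof.* The list has at most $3Q^6$ units, and each is overfilled by at most $m^{-1/3}$. This overfilling, the perturbations $G_j/m$ and the moving neuron contribute at most $m^{-1/4}|\tilde x|$ in total. We ignore them below.

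By Lemma 5(3), the positive and negative masses processed differ by at most $m^{-1/9}$ while the list is being filled. Hence the two signs complete the spike simultaneously, up to that much mass.

In case (a), the mass placed outside the spike is therefore at most $m^{-1/9}$. The spike units vanish on $E^\perp$. Removing the processed neurons from their initial positions changes $f_0$ by at most $m^{-1/9}|x|$. This proves (a).

In case (b), the spike is complete up to mass $m^{-1/9}$. The unmoved neurons contribute at most $K|x|$, and the units of $g'$ at most $7Q|\tilde x|$. In the third part of the list, the two signs fill identical sequences of units, and one is ahead by mass at most $7Q+1$. So this part contributes at most $KQ|x|$. The signed mass of all processed neurons is at most $K$ in absolute value, so that of the parked neurons is at most $KQ$. This proves (b).

At the end, the third part cancels and only the idle neurons are unmoved. Thus, for some $|\kappa|\le KQ$,
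$$|f^\dagger-\psi-g'-\kappa\,\sigma(x_3-\beta)|\le m^{-1/10}|\tilde x|.$$
Both bounds in (c) follow. ∎

### A.4 The residual changes sign on the moving hyperplane

At time $t$, let $(w,b)$ be the weights of the moving neuron. Put $\hat w=w/|w|$ and $L_t=\hat w^\perp$.

If the neuron is assigned to the spike, then $b=0$, and we set $o_t=0$. Otherwise we have
$$|P_E\hat w|\le1/5,\qquad|b|\le2\beta|w|,\qquad|w|\ge1/(6\beta).$$
For Phases 2 and 3 this is immediate, since $b=0$ and $w\perp E$. In Phase 1, the vector $(w,b)$ is proportional to a convex combination of the initial direction and $(u+G_j/m,\text{offset})$. The first $d$ coordinates of this combination have norm at least $0.6$, which gives the three bounds. In these cases we set
$$o_t=-b\,P_{E^\perp}w/|P_{E^\perp}w|^2.$$

In all cases the neuron's hyperplane is $o_t+L_t$, with $o_t\perp E$ and $|o_t|\le3\beta$. Let $\nu_t$ be the law of $o_t+X$, where $X$ is standard Gaussian in $L_t$.

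**Lemma 7.** *At each time $t$ there are sets $A^+,A^-\subset\{X\in L_t:|X|\le2\sqrt d\}$ such that $\pm f_t(o_t+X)\ge2$ on $A^\pm$. Each is symmetric about the origin and has Gaussian measure at least $p$ in $L_t$. During the loop $(i,l)$ of Phase 2, they also satisfy $|(X_i,X_l)|\le\varphi/m$.*

*Proof.* The restriction $|X|\le2\sqrt d$ costs measure $e^{-cd}$, which is negligible.

Suppose the moving neuron is assigned to the spike. Choose $F\subset L_t\cap E^\perp$ of dimension $d-3$. Require $P_FX\in B^\pm$ and $|X-P_FX|\le1/m$. This has probability at least $c/m^2\ge p_c$. The bound on $f_t$ follows from Lemma 6(a) and (3).

In the rest of Phase 1 and in Phase 3, use the two regions in (1). The covariance of $(X_1,X_2)$ lies between $\frac{24}{25}I$ and $I$, so each region has probability at least $cQ^{-10}\ge p_c$. The bound on $f_t$ follows from Lemma 6(b) and (2).

In Phase 2, add the condition $|(X_i,X_l)|\le\varphi/m$. Here $o_t=0$ and $\hat w\perp E$, so $(X_i,X_l)$ is independent of $(X_1,X_2)$. It is centered with covariance at most $I$. The probability is thus at least $cQ^{-10}\varphi^2/m^2\ge p_f$, and (2) applies again. ∎

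### A.5 The sign changes are nondegenerate

**Lemma 8.** *Outside an event of probability $o(1)$, the following hold for every time $t$ and every neuron $k$ other than the moving one:*
$$\nu_t\big(|r_t|\le h\big)\le h^{0.6},\qquad\nu_t\big(|r_t|\le h,\ |\langle\tilde w_k,\tilde x\rangle|\le\sqrt h\big)\le h^{1.1}.$$

*Proof.* **Step 1. The hyperplanes are not parallel.** Condition on all $a_j$ and $|w_j|$, which determine the assignments. On an arc of neuron $j$, the vector $w_j$ stays in a subspace of dimension at most three. This subspace is independent of $G_k$ and of the initial direction of $w_k$. Choose a unit vector $y\in E^\perp$ orthogonal to it. Then $y\in L_t$ along the whole arc.

If neuron $k$ has not moved, its direction is uniform. Otherwise $\langle y,w_k\rangle$ is a Gaussian with standard deviation $1/m$, multiplied by a factor of at least $1/(6\beta)$. In both cases $|\langle y,w_k\rangle|<m^{-5}$ has probability at most $K\beta m^{-4}$. There are at most $3m^2$ pairs of an arc and a neuron. So with probability $1-o(1)$, for all $t$ and $k$,
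$$\nu_t\big(|\langle\tilde w_k,\tilde x\rangle|\le2\sqrt h\big)\le2m^5\sqrt h.\tag{4}$$

**Step 2. A fixed time.** Now condition only on the non-idle neurons and the $G_j$. Draw three independent points from $\nu_t$. With probability $1-e^{-cd}$, their Gram matrix divided by $d$ is within $1/10$ of the identity. In that case, for each of the three points, each idle neuron has probability at least $c$ of having preactivation at least $1$ there and at most $0$ at the other two. Since $m_0\ge d$, every point has such a neuron except with probability $e^{-cd}$.

Integrating over the output weights of these three neurons, the three residuals all lie in $[-2h,2h]$ with probability at most $(Kh\sqrt m)^3$. Event (4) does not involve these output weights. Therefore
$$\mathbb E\big[\nu_t(|r_t|\le2h)^3\big]\le m^2h^3,$$
$$\mathbb E\Big[\nu_t\big(|r_t|\le2h,\ |\langle\tilde w_k,\tilde x\rangle|\le2\sqrt h\big)^3\,\mathbf 1_{(4)}\Big]\le m^{17}h^{4.5}.$$
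By Markov's inequality, these two measures exceed $h^{0.6}/2$ and $h^{1.1}/2$ with probability at most $8m^{17}h^{1.2}$ each.

**Step 3. All times.** Take a grid of spacing $h/m$ on each arc, with at most $Km^2/h$ points in total. A union bound over the grid and over $k$ costs $Km^{20}h^{0.2}=o(1)$.

Represent $\nu_t$ by $x_t=o_t+P_{L_t}Z$, where $Z\sim\gamma$. If $|Z|\le2\sqrt d$, the bounds in A.4 give $|\partial_tx_t|\le Kd$. By (3), both $r_t(x_t)$ and $\langle\tilde w_k,\tilde x_t\rangle$ are then $m$-Lipschitz in $t$ on each arc. Since $\mathbb P(|Z|>2\sqrt d)\le e^{-cd}$, the bounds on the grid imply the lemma. ∎

From now on we condition on the basis, the initial weights and the $G_j$, and assume all the events above.

## Appendix B. Moving a single neuron

For a unit vector $v$ in parameter space, define the set of *levers*
$$\mathcal L(\theta,v)=\big\{x:\ r_\theta(x)\,\langle v,\nabla_\theta f_\theta(x)\rangle\ge h^{10}\big\}.$$
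Define also the *band* $\mathcal B=\{x:|r^\dagger(x)|\le\varphi\}$. Membership in either set can be tested from $(x,y)$.

Call $(\theta,v)$ *admissible at time $t$* if
$$|\theta-\bar\theta(t)|\le h^2\qquad\text{and}\qquad|\langle v,\Omega\theta\rangle|\ge h^3.$$

### B.1 Levers have polynomial probability

**Proposition 9.** *If $(\theta,v)$ is admissible, then $\gamma(\mathcal L(\theta,v))\ge h^{25}$. In Phase 2, we also have $\gamma(\mathcal L(\theta,v)\cap\mathcal B)\ge h^{25}$.*

*Proof.* Let $j$ be the moving neuron and write $o=o_t$. In this proof, $a_k$ and $\tilde w_k$ are the weights of $\theta$, and $\bar w_k\in\mathbb R^{d+1}$ are the first-layer weights of $\bar\theta(t)$. Put
$$z(x)=\langle v,\nabla_\theta f_\theta(x)\rangle=\sum_k\mathbf 1\{\langle\tilde w_k,\tilde x\rangle>0\}\,\langle a_kv_k^w+v_k^a\tilde w_k,\ \tilde x\rangle,$$
where $v_k^a$ and $v_k^w$ are the blocks of $v$. This function is piecewise affine, and its gradient has norm at most $|\theta|\le3\sqrt m$ on each piece.

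**Step 1. The jump of $z$.** Let $v'$ be the projection of $v_j^w$ orthogonal to $\tilde w_j$. The vector $\Omega\tilde w_j$ is orthogonal to $\tilde w_j$ and has norm at most $3$, so $|v'|\ge h^3/3$. Across the hyperplane of $\tilde w_j$, the function $z$ jumps by
$$a_j|v'|\,q(x),\qquad\text{where }q(x)=\langle v'/|v'|,\tilde x\rangle.$$

For $X\in L_t$, write $q(o+X)=q(o)+\lambda\langle u,X\rangle$, with $\lambda\ge0$ and a unit vector $u\in L_t$. Since $|\tilde w_j-\bar w_j|\le h^2$, some unit vector orthogonal to $\bar w_j$ has inner product at least $1/2$ with $v'/|v'|$. Such a vector has the form $\kappa(o,1)+(Y,0)$, with $|\kappa|\le1$, $Y\in L_t$ and $|Y|\le1+|o|$. Hence
$$|q(o)|+(1+|o|)\lambda\ge1/2.\tag{5}$$
Only $|q|$ matters below, so we may assume $q(o)\ge0$.

**Step 2. A nondegenerate zero of $r_t$.** Let $X^+,X^-$ be independent standard Gaussians in $L_t$. For $s\in[0,\pi/2]$ put
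$$x(s)=o+X^+\cos s+X^-\sin s,\qquad R(s)=r_t(x(s)).$$
Each $x(s)$ has law $\nu_t$. By the symmetry in Lemma 7, with probability at least $p^2/16$ we have, for both signs,
$$X^\pm\in A^\pm\qquad\text{and}\qquad\langle u,X^\pm\rangle\ge p/4.$$
We work on this event. By (5), $q(x(s))\ge p/m$ for all $s$. Also $R(0)\le-1$ and $R(\pi/2)\ge1$, and $R$ is $m$-Lipschitz. So $R$ has a zero $s_0$ at distance at least $1/m$ from both endpoints. We take the first zero, and exclude two possibilities.

First, suppose that $|\langle\bar w_k,\tilde x(s_0)\rangle|\le\sqrt h/2$ for some $k\ne j$. Then $x(s)$ lies in the second set of Lemma 8 whenever $|s-s_0|\le h/m$. By Fubini's theorem and Markov's inequality, this happens with probability at most $m^2h^{0.1}$, after summing over $k$.

Otherwise, no neuron $k\neq j$ switches for $|s-s_0|\le\sqrt h/m$, and neuron $j$ outputs zero there. On this interval $R$ is $C^2$ with $|R''|\le m$. If also $|R'(s_0)|\le\sqrt h$, then $|R|\le h$ on the whole interval. By the first bound of Lemma 8, this happens with probability at most $mh^{0.1}$.

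Since $h^{0.1}=p^{10}$, there remains an event of probability at least $p^2/32$ on which neither possibility occurs. Fix an outcome in it.

**Step 3. A zero of $r_\theta$ on the hyperplane of $\tilde w_j$.** Let $\hat w$ be the unit normal of $L_t$, and consider the points
$$x(s,\tau)=x(s)+\tau\hat w,\qquad|s-s_0|\le h/m,\quad|\tau|\le h^{7/4}.$$
We regard $r_\theta$ and $z$ as functions on this rectangle. There, every neuron $k\ne j$ of $\theta$ has the same activation state as the corresponding neuron of $\bar\theta(t)$ has at $x(s_0)$.

The hyperplane of $\tilde w_j$ is a graph $\tau=\tau_0(s)$ with $|\tau_0|,|\tau_0'|\le mh^2$. Since $x'(s)\in L_t$, neuron $j$ contributes at most $mh^2$ to $\partial_sr_\theta$. Therefore $|\partial_sr_\theta-R'(s_0)|\le2h$ on both sides of the graph. It follows that $s\mapsto r_\theta(s,\tau_0(s))$ is monotone, with slope at least $\sqrt h/3$ in absolute value. Its value at $s_0$ is at most $2m^2h^2$ in absolute value. So it vanishes at some $s_1$ with $|s_1-s_0|\le h/(2m)$.

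**Step 4. A patch of levers.** At $(s_1,\tau_0(s_1))$, the jump of $z$ has absolute value at least
$$\frac1{2m^2}\cdot\frac{h^3}3\cdot\frac p{2m}\ge h^4.$$
Choose a side of the graph on which the limit of $z$ at this point has absolute value at least $h^4/2$. Then choose the side of $s_1$ on which $r_\theta(s,\tau_0(s))$ has the same sign as this limit. On the chosen sides, take the patch
$$h^5\le|s-s_1|\le2h^5,\qquad0<|\tau-\tau_0(s)|\le h^6,$$
which has area $h^{11}$. Both $r_\theta$ and $z$ are $m$-Lipschitz on the chosen side of the graph. So on the patch they have the same sign, with
$$|z|\ge h^4/4,\qquad h^{5.5}/4\le|r_\theta|\le h.$$
Hence the patch consists of levers.

In Phase 2, its points also satisfy $|(x_i,x_l)|\le3\varphi/m$. By (2) and (3),
$$|r^\dagger|\le h+mh^2+3(M+1)\varphi/m\le\varphi,$$
so the patch lies in $\mathcal B$.

**Step 5. Integration.** Let $S$ be the set whose measure we want to bound. We have shown that
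$$\int_0^{\pi/2}\!\!\int_{-1}^1\mathbb P\big(x(s,\tau)\in S\big)\,d\tau\,ds\ \ge\ p^2h^{11}/32.$$
The one-dimensional Gaussian density is bounded below on $[-1,1]$, so the left side is at most $K\gamma(S-o)$. Thus $\gamma(S-o)\ge h^{12}$. By Cauchy–Schwarz, $\gamma(S-o)^2\le e^{|o|^2}\gamma(S)$. Since $e^{|o|^2}\le Q^{324}\le m$, we obtain $\gamma(S)\ge h^{25}$. ∎

### B.2 From levers to rotations

**Lemma 10.** *Let $|\theta-\bar\theta(t)|\le h^2/2$ and $\Delta\in[\sqrt\eta/2,\sqrt\eta]$, and fix a sign $\pm$. Suppose that an unused lever with $|x|\le2\sqrt d$ is available whenever we request one for an admissible pair. Then at most $6\Delta/(\eta h^{10})$ SGD steps lead to weights $\theta'$ with*
$$|\theta'-e^{\pm\Delta\Omega}\theta|\le10h^3\Delta.$$

We call this a *forward move* or a *backward move*, according to the sign.

*Proof.* Put $\xi=\pm\Omega\theta$, so that $|\xi|\le3$. A guide point travels from $\theta$ to $\theta+\Delta\xi$ in increments $\delta\xi$, where $\delta=\Delta/\lceil h^{-6}\rceil$. Let $D$ be the guide minus the current SGD iterate. Until the guide arrives, repeat the following rule:

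- if $|D|>h^3\Delta$ and $\langle D,\xi\rangle>2h^3|D|$, present a lever for $v=D/|D|$;
- otherwise, advance the guide by one increment.

We show by induction that $|D|\le9h^3\Delta$. While this holds, the iterate is within $4\Delta$ of $\theta$, so every requested pair is admissible. By (3), a lever changes $|D|^2$ by at most
$$-2\eta h^{10}|D|+\eta^2m^4\le-\eta h^{10}|D|.$$
It therefore reduces $|D|$ by at least $\eta h^{10}/2$.

An advance from $|D|\le h^3\Delta$ leaves $|D|\le2h^3\Delta$. Any other advance increases $|D|$ by at most
$$2h^3\delta+\frac{9\delta^2}{2h^3\Delta}\le7h^3\delta.$$
Summing over the advances completes the induction.

All advances together increase $|D|$ by at most $3\Delta$, which bounds the number of levers. Finally, $|e^{\pm\Delta\Omega}\theta-\theta-\Delta\xi|\le2\Delta^2\le h^3\Delta$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Properties of the sample

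With probability $1-ne^{-cd}$, every example has $|x|\le2\sqrt d$, and has two coordinates $i,l\ge3$ with
$$x_i\in[1,2],\qquad x_l\in[-2,-1].$$
For each example choose one such pair $(i,l)$, and call it the example's *class*.

Set aside the first $\lceil h_c^2/\eta\rceil$ examples as the *small pool*. The others, at least $n/2$ in number, form the *large pool*.

We use the following result of Goldberg and Jerrum [GJ95]. If a family of sets has $k$ real parameters, and membership is decided by $T$ arithmetic operations and comparisons, then its VC dimension is $O(kT)$. As conditions on $(x,y)$, the lever sets therefore have VC dimension $O(m^2d^2)$. The same holds for their intersections with the fixed set $\mathcal B$.

By the VC inequality, with probability at least $0.99$, all their frequencies in each pool are within $Kmd/\sqrt N\le h_f^{25}/2$ of their probabilities, where $N$ is the size of the pool. With Proposition 9, this gives the following counts, simultaneously for all admissible pairs:

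| Phase | Levers are taken from | Number of levers is at least |
|---|---|---|
| 1 | the large pool | $nh_f^{25}/4$ |
| 2 | the large pool, inside $\mathcal B$ | $nh_f^{25}/4$ |
| 3 | the small pool | $h_c^{27}/(2\eta)$ |

All the events assumed so far hold together with probability at least $9/10$. The rest of the proof is deterministic.

### C.2 The ordering

Divide each arc into equal pieces of angle $\Delta\in[\sqrt\eta/2,\sqrt\eta]$. We keep a current position on the path, and each move of Lemma 10 takes it one piece forward or backward. Outside the passes we only move forward.

At the start of the pass for $(i,l)$, let $\mathcal X$ be the following set of unused examples of class $(i,l)$ from the large pool:

- in Phase 2, those outside $\mathcal B$;
- in Phase 3, all that remain, which lie in $\mathcal B$.

In both phases, $\mathcal X$ is disjoint from the current source of levers. Put $W=4m\sqrt\eta$, and let $H=\max_{x\in\mathcal X}r_\theta(x)$ at the current weights. While $\mathcal X$ is nonempty:

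- if $H<-W$, move forward;
- if $|H|\le W$, *dispose* of a maximizer, that is, present it and remove it from $\mathcal X$;
- if $H>W$, move backward.

When $\mathcal X$ is empty, continue forward. After Phase 3, present the unused examples of the small pool in any order.

### C.3 Analysis

We prove by induction along the run that levers are always available, and that between moves
$$|\theta-\bar\theta(t)|\le\begin{cases}h_f^2/2&\text{in Phases 1 and 2},\\ \varphi/m&\text{in Phase 3}.\end{cases}\tag{6}$$
Since $\varphi/m\le h_c^2/2$, this allows us to apply Lemma 10. The estimates below hold up to the first failure of either claim, and they show that no failure occurs.

**Step 1. Each pass empties $\mathcal X$.** Let $x$ have class $(i,l)$. For an $i$-rotor $j$ at angle $s\in[-\frac14,\frac14]$, the preactivation at $x$ divided by $|w_j|$ is $x_i\cos s+x_l\sin s$. This holds up to an error $Kd/m$ in both the value and its derivative. The value is therefore at least $0.4$, and the derivative is at most $-0.4$.

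Consequently, by (3) and (6),
$$r_\theta(x)\le r^\dagger(x)-0.4M\alpha+\varphi\quad\text{at the start of the pass},$$
$$r_\theta(x)\ge r^\dagger(x)+0.4M\alpha-\varphi\quad\text{at its end}.$$
For $x\in\mathcal X$, we have $|r^\dagger(x)|\le Q^4$ in Phase 2 and $|r^\dagger(x)|\le\varphi$ in Phase 3. So $H<-W$ at the start of the pass, and $H>W$ at its end. The rule therefore cannot leave the pass while $\mathcal X$ is nonempty.

**Step 2. Backward moves are rare.** A move changes $\theta$ by at most $4\sqrt\eta$, and hence each residual by at most $W$. So a forward move leaves $H<0$.

A disposal changes $\theta$ by at most $\eta Wm$. It thus raises $H$ by at most $4m^3\eta^{3/2}$.

By Step 1 and $|\mu_j|\ge m^{-2}/2$, a backward move lowers every residual on $\mathcal X$ by at least
$$\Delta\big(m^{-2}/10-10mh^3\big)\ge\sqrt\eta\,m^{-3}/2.$$

It follows that $H$ can exceed $W$ only just after a disposal, and by at most $4m^3\eta^{3/2}$. One backward move then brings it below $W-\sqrt\eta\,m^{-3}/4$. Each backward move is therefore preceded by at least $1/(16m^6\eta)$ disposals since the previous one, or since the start of the pass.

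So there are at most $16m^6n\eta$ backward moves in the whole run, and the procedure terminates. Because $n\eta\le\eta^{-1/5}$, backtracking adds total angle at most
$$32m^6n\eta^{3/2}\le\eta^{1/4}.$$
All disposals together change $\theta$ by at most $4m^2n\eta^{3/2}\le\eta^{1/4}$.

**Step 3. The weights stay near the path.** The map $e^{\pm\Delta\Omega}$ is an isometry, and it takes the old point of the path to the new one. So a move increases $|\theta-\bar\theta(t)|$ by at most $10h^3\Delta$.

Including backtracking, Phases 1 and 2 have total angle at most $5m$, and Phase 3 has total angle at most $2\varphi m$. The distance to the path is therefore at most
$$50mh_f^3+\eta^{1/4}\le h_f^2/2\quad\text{in Phases 1 and 2},$$
$$h_f^2/2+20h_c^3\varphi m+\eta^{1/4}\le\varphi/m\quad\text{in Phase 3}.$$
This proves (6).

**Step 4. Levers do not run out.** By Lemma 10, Phases 1 and 2 use at most $30m/(\eta h_f^{10})$ levers. This is less than $nh_f^{25}/4$, because $n\eta\ge m^C$. Phase 3 uses at most
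$$\frac{12\varphi m}{\eta h_c^{10}}=\frac{12m\,h_c^{30}}{\eta}<\frac{h_c^{27}}{2\eta}.$$
Disposals remove nothing from the source of levers in the current phase or in a later one. By the table in C.1, an unused lever is always available. This completes the induction.

**Step 5. Conclusion.** After Phase 3, the large pool is exhausted and the path has returned to the weights of $f^\dagger$. By (3), the remaining examples of the small pool change $\theta$ by at most $\lceil h_c^2/\eta\rceil\eta m^2\le2m^2h_c^2$. Every example has now been presented exactly once. By Lemma 6(c),
$$\|f_{\theta^n}-g\|_{L^2}\le3Q^{-2}+m\big(\varphi/m+2m^2h_c^2\big)\le1/Q.$$

The path is computed from $g$ and the initial weights. Each choice of an example takes one scan of the sample, and the guide advances $\mathrm{poly}(n)$ times in total. So the running time is polynomial. ∎

## Appendix D. Proof of Lemma 5

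Items 1 and 2 hold with probability $1-o(1)$, by Gaussian tail and density bounds and Chebyshev's inequality.

**Item 3.** The $a_j$ are symmetric, and $\sigma$ is positively homogeneous and $1$-Lipschitz. The contraction principle for Rademacher sums gives
$$\mathbb E\sup_{|x|\le1}\Big|\sum_{j\le k}a_j\sigma(\langle w_j,x\rangle)\Big|\le2\,\mathbb E\Big|\sum_{j\le k}a_jw_j\Big|\le2\sqrt{k/m}.$$
Also $\mathbb E|\sum_{j\le k}\mu_j|\le\sqrt{k/m}$. Both random quantities are submartingales in $k$. Since $\sqrt{m_0/m}\le2m^{-1/8}$, Doob's inequality gives item 3 with probability at least $0.99$.

**Item 4.** Restrict the inputs to $E^\perp$, with its standard Gaussian measure. There $f_0(x)=\langle\ell,x\rangle+f^e(x)$, where
$$\ell=\tfrac12\sum_ja_jP_{E^\perp}w_j,\qquad f^e(x)=\tfrac12\sum_ja_j|\langle w_j,x\rangle|.$$
With probability at least $0.997$, we have $|\ell|\le10$. We need two facts about the even part $f^e$, as $d,m\to\infty$.

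*It takes large values of both signs.* Let $P=\mathbb P_x(f^e(x)\ge6)$. Then $\mathbb EP^k$ is the probability that $f^e\ge6$ at $k$ independent inputs. Given these inputs and the $w_j$, the $k$ values are centered Gaussian. Their covariance converges in probability to the matrix with diagonal entries $1/4$ and off-diagonal entries $1/(2\pi)$. By convergence of moments, $P$ converges in law to
$$\Phi\left(\frac{\sqrt{2/\pi}\,Z-12}{\sqrt{1-2/\pi}}\right),$$
where $Z$ is standard normal and $\Phi$ is its distribution function. This limit is almost surely positive. The same argument applies to $-f^e$. So there is $c_0>0$ such that, with probability at least $0.99$, both $\{f^e\ge6\}$ and $\{f^e\le-6\}$ have measure at least $c_0$.

*It depends little on any one direction.* Let $\Sigma=\mathbb E_x[\nabla f^e\,\nabla f^{e\top}]$. For independent inputs $x,x'$, we have $\langle\nabla f^e(x),\nabla f^e(x')\rangle=a^\top Ba$, where
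$$B_{jk}=\tfrac14\,\mathrm{sgn}\langle w_j,x\rangle\;\mathrm{sgn}\langle w_k,x'\rangle\;\langle P_{E^\perp}w_j,P_{E^\perp}w_k\rangle.$$
The Gaussian fourth-moment formula gives
$$\mathbb E\|\Sigma\|_F^2=\mathbb E(a^\top Ba)^2\le m^{-2}\,\mathbb E\big[(\mathrm{tr}B)^2+2\|B\|_F^2\big].$$
The second term is $O(1/d+1/m)$. Given $x$ and $x'$, the diagonal entries of $B$ are i.i.d. with bounded variance, and their mean is at most $|1-2\angle(x,x')/\pi|$ in absolute value. So the first term also tends to zero. Hence, in probability,
$$\delta^2:=\sup_{|u|=1}\mathbb E_x(\partial_uf^e)^2=\|\Sigma\|_{\rm op}\longrightarrow0.$$

Now take any hyperplane $F$ of $E^\perp$ through the origin. Choose orthonormal coordinates $(s,t,x'')$ in which $F=\{s=0\}$ and $P_F\ell$ lies along the $t$-axis. Let $\bar f(x'')=\mathbb E_{s,t}f^e(s,t,x'')$. The Gaussian Poincaré inequality gives $\mathbb E|f^e-\bar f|\le2\delta$. For $|s|\le1$,
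$$|f^e(0,t,x'')-f^e(s,t,x'')|\le\int_{-1}^1|\partial_sf^e(s',t,x'')|\,ds',$$
and the right side has expectation at most $K\delta$. Together these give $\mathbb E|f^e(0,t,x'')-\bar f(x'')|\le K\delta$. Since $t$ is independent of $x''$,
$$\mathbb P\big(f^e(0,t,x'')\ge4,\ |t|\le\tfrac1{10}\big)\ge(c_0-2\delta)\,\mathbb P\big(|t|\le\tfrac1{10}\big)-K\delta\ge c.$$
This subset of $F$ is symmetric because $f^e$ is even, and $f_0\ge3$ on it. We take it as $B^+$, and obtain $B^-$ in the same way. The bound is uniform in $F$, which proves item 4. ∎
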